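\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\id}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Efficient Learning of Long-Range Quantum Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of predicting ground state expectation values across a gapped phase from data. Šmíd and Bondesan showed that logarithmically many samples in the number of qubits suffice when the interactions in $D$ dimensions decay exponentially, or as a power law with exponent $\alpha>2D$. Here we give a short, self-contained proof of their theorem that treats both decays at once. In place of an algebraic light cone it uses one elementary observation: the influence of one site on another can be capped at a constant before each doubling of time. The same proof covers every $\alpha>D$, including a range that they left open, and gives the optimal truncation radius for power laws.
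\end{abstract}

\section{Introduction}

Ground states of many-body Hamiltonians are expensive both to compute and to prepare. Machine learning (ML) offers a way to reuse this effort, by predicting observables at new parameter values from those already studied. Since every training point costs an experiment or a simulation, the main theoretical question is how many points are needed.

For gapped short-range Hamiltonians, Huang et al.~\cite{Huang} obtained a sample complexity polynomial in the system size at fixed error. It was reduced to logarithmic in \cite{Lewis,Onorati}, and to constant, for a modified algorithm, in \cite{Wanner}. Šmíd and Bondesan \cite{SB} extended the logarithmic bound to $k$-body interactions decaying exponentially or with a power $\alpha>2D$, and asked what happens for smaller $\alpha$. Their proof combines the spectral flow \cite{Bachmann} with the multiscale Lieb-Robinson bound of Tran et al.~\cite{Tran}, followed by counting lemmas and a separate analysis of each decay. For $k>2$ they rely on a conjectured form of that bound; a fixed-$k$ extension has since been given in \cite{Rubiliani}.

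The difficult step is to show that a few-body expectation value depends weakly on distant parameters, and there are other routes to estimates of this kind. Wang and Hazzard \cite{WH} replace the spectral flow by perturbation theory and complex analysis. They obtain the sharp decay for two-body interactions with $\alpha>2D$ by importing the light cone of \cite{FossFeig}. For general $\alpha>D$, their exponent depends on the gap and need not be summable. Teufel and Wessel \cite{TW}, building on \cite{Else}, treat many-body interactions, and Li \cite{Li} deduces sharp errors for truncating the interaction range. This is the shortest earlier route known to us. It needs a finite-range Lieb-Robinson bound, a splitting of the Hamiltonian by range, and an iteration over ranges, and in our notation it still requires $\alpha>2D$.

In summary, this work contributes the following:
\begin{itemize}
\item We give a \textit{short and complete proof} of the main theorem of \cite{SB} (Theorems 1.1 and 3.1 there), for the same algorithm. We import no Lieb-Robinson bound, spectral flow or generalisation bound, and we never split the Hamiltonian by range.
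\item The proof works for \textit{all $\alpha>D$} and improves the dependence on the error. An example shows that this threshold and our truncation radius are optimal for the algorithm.
\end{itemize}

\subsection{Summary of main results}

\subsubsection{Machine learning algorithm}

The algorithm is that of \cite{Lewis}, as adapted in \cite{SB}. The Hamiltonian has parameters $x\in[-1,1]^m$, and the target is the ground state expectation of a sum $O=\sum_{I\in\mathcal S}O_I$ of few-body terms. For each $I$, the algorithm keeps the parameters of the interactions that have diameter at most $\delta$ and lie within distance $\delta$ of $I$. It rounds them to a grid of mesh $\delta_2$ and encodes the result as a one-hot vector. It then fits a linear model to these features under an $\ell_1$ constraint (LASSO).

\subsubsection{Theoretical guarantees}

\begin{theorem}[Theorem \ref{thm:main} informal]\label{thm:informal}
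Consider uniformly gapped $k$-body Hamiltonians with interactions decaying exponentially or with a power $\alpha>D$. Let $\sum_I\|O_I\|=\mathcal O(1)$, and let the labels be accurate to $\epsilon/4$. With suitable choices $\delta_2=\Theta(\epsilon)$ and
\[
\delta=\begin{cases}\Theta(\log^2(1/\epsilon))&\textup{exp decay},\\ \Theta(\epsilon^{-1/(\alpha-D)})&\textup{power law},\end{cases}
\]
the algorithm has mean squared error at most $\epsilon$, with probability at least $1-\gamma$, given $N=\mathcal N(\epsilon)\,\mathcal O(\log(2|\mathcal S|/\gamma))$ samples, where
\begin{equation}\label{eq:calN}
\mathcal N(\epsilon)=\begin{cases}2^{\mathcal O(\log^{2kD+1}(1/\epsilon))}&\textup{exp decay},\\ 2^{\mathcal O(\epsilon^{-\omega}\log(1/\epsilon))}&\textup{power law},\end{cases}
\qquad \omega=\frac{kD}{\alpha-D}.
\end{equation}
\end{theorem}

In \cite{SB} the exponent is $kD/(\nu-D)$, for an explicit $\nu\in(D,\alpha-D)$. For two-body dipolar interactions on a chain ($k=2$, $D=1$, $\alpha=3$) this is about $10.4$, while $\omega=1$.

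\begin{proof}[Proof strategy]
We bound the dynamics by a matrix of influences between single sites. Such matrices multiply when times add, and their entries can be capped at $2$. A bound $Mr^{-\alpha}$ on the influence at distance $r$ has total mass of order $M$, but after capping the mass is only of order $M^{D/\alpha}$. Doubling the time therefore raises $M$ to a power smaller than two, and $M$ grows subexponentially in time. This is slow enough to be integrated against a filter that turns commutators into derivatives of ground state expectations. These derivatives inherit the decay of the interactions, so a good linear model exists. Hoeffding's inequality shows that LASSO does nearly as well.
\end{proof}

Several ingredients are borrowed. Influence matrices come from interacting particle systems \cite{Liggett} and their quantum analogues \cite{MZ}, and the reduction to single sites is used for Lieb-Robinson bounds in \cite[Lemma 4]{Hierarchy}. Our short-time estimate is the argument of Hastings and Koma \cite{HK}. The recursion $M\mapsto CM^{1+\theta}$ is modelled on Sun's proof of Wiener's lemma for matrices \cite{Sun}, and on time-doubling arguments for long-range growth processes \cite{HF,CD}. The filter goes back to Ingham \cite{Ingham}, and its use with a gap to \cite{Hastings,Bachmann}. The statistical argument is that of Greenshtein and Ritov \cite{GR}. What we add is the combination of capping and doubling for quantum dynamics, Proposition \ref{prop:LR}, which to our knowledge is new.

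\subsection{Outline of the paper}

Section \ref{sec:quantum} proves that expectation values are close to linear functions of the features. Section \ref{sec:ml} deduces the sample complexity and discusses sharpness. Appendix \ref{app} checks that our decay assumption includes those of \cite{SB}.

\section{Quantum information bounds}\label{sec:quantum}

\subsection{Setup and notation}\label{sec:setup}

The $n$ qubits occupy a set $\Lambda$ with a metric $d$, in which a ball of radius $r$ has at most $C_\Lambda(1+r)^D$ sites. This covers $D$-dimensional lattices with open or periodic boundaries. As in \cite{SB}, $\mathcal P_k(\Lambda)$ denotes the nonempty sets of at most $k$ sites, $d(I,J)$ the distance between sets, and $\diam(J)=1+\max_{i,j\in J}d(i,j)$. The Hamiltonian is
\[
H(x)=\sum_{J\in\mathcal P_k(\Lambda)}h_J(x_J),\qquad x_J\in[-1,1]^{q_J},\quad q_J\le q,
\]
where $h_J$ is Hermitian, supported on $J$, and differentiable in $x_J$. The ground state $\rho(x)$ is the normalised projector onto the lowest eigenspace, and $f(A,x)=\Tr(A\rho(x))$.

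One function describes both decays. Fix $\alpha>D$, take $b=0$ for power laws and $b=1$ for exponential decay, and set
\[
F(r)=(1+r)^{-\alpha}\e^{-b\sqrt r},\qquad F_{ij}=F(d(i,j)).
\]
We also write $F$ for the matrix $(F_{ij})$. Our assumptions are:
\begin{itemize}
\item For every $x$, the ground energy is at least $\Delta>0$ below the rest of the spectrum.
\item There are numbers $a_J$ such that $\sum_{c=1}^{q_J}\|\partial_c h_J\|\le a_J$ for all $J$, $\|h_J\|\le a_J$ for $|J|\ge2$, and
\begin{equation}\label{eq:decay}
\sum_{J\ni i,j}a_J\le gF_{ij}\qquad\text{for all }i,j\in\Lambda,\text{ including }i=j.
\end{equation}
\item The observable is $O=\sum_{I\in\mathcal S}O_I\ne0$, with $\mathcal S\subseteq\mathcal P_p(\Lambda)$ and $O_I$ Hermitian and supported on $I$. The sets $I$ may have any diameter. We put $r(O)=\sum_I\|O_I\|$.
\end{itemize}
Constants depend only on $C_\Lambda,D,\alpha,k,p,q,g,\Delta$, and $C$ may change from line to line. Inequalities and minima of matrices are entrywise.

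For $a>D$ and $s\ge0$, summing over the shells $2^\ell\le(1+d(i,j))/(1+s)<2^{\ell+1}$ gives $\sum_{j:\,d(i,j)\ge s}(1+d(i,j))^{-a}\le C_a(1+s)^{D-a}$. In particular,
\begin{equation}\label{eq:tail}
T(s):=\max_i\sum_{j:\,d(i,j)\ge s}F_{ij}\le C(1+s)^{D-\alpha}\e^{-b\sqrt s}.
\end{equation}

\subsection{A Lieb-Robinson bound with subexponential growth}

Put $\theta=\frac12(1+D/\alpha)$ and $\beta=\log_2(1+\theta)$. Then $\frac12<\theta<1$, $\alpha\theta>D$ and $\beta<1$.

\begin{lemma}\label{lem:square}
There is $C_1\ge1$ such that, for every $M\ge1$, the matrix $K=\min(2,MF)$ satisfies $K^2\le C_1M^{1+\theta}F$. In particular, $F^2\le C_1F$.
\end{lemma}

\begin{proof}
Given sites $i,z,j$, let $u\le v$ be the distances $d(i,z)$ and $d(z,j)$ in increasing order. We have $1+u+v\le2(1+v)$ and $\sqrt{u+v}\le\sqrt v+\frac12\sqrt u$. Using also $\min(2,y)\le2y^\theta$, we get
\[
K_{iz}K_{zj}\le2M^{1+\theta}F(u)^\theta F(v)\le2^{1+\alpha}M^{1+\theta}(1+u)^{-\alpha\theta}F(u+v).
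\]
Now $F(u+v)\le F_{ij}$, and $\sum_z(1+u)^{-\alpha\theta}\le C$ because $\alpha\theta>D$.
\end{proof}

Let $E_j(A)=\frac12\id_j\otimes\Tr_jA$ and $E_X=\prod_{j\in X}E_j$. The maps $E_j$ are commuting projections and do not increase the operator norm. We measure the dependence of $A$ on site $j$ by the seminorm
\[
\osc_j(A)=\|A-E_jA\|\le2\|A\|.
\]
For any set $X$ and any $V$ supported on $X$,
\begin{equation}\label{eq:telescope}
\|A-E_XA\|\le\sum_{i\in X}\osc_i(A),\qquad \|[A,V]\|\le2\|V\|\sum_{i\in X}\osc_i(A).
\end{equation}
The first inequality is a telescoping sum, and the second follows because $E_XA$ commutes with $V$.

Fix $x$ and write $\tau_t(A)=\e^{\ii tH}A\e^{-\ii tH}$. We say that a nonnegative matrix $K$ \emph{controls} $\tau_t$ if
\[
\osc_j(\tau_tA)\le\sum_iK_{ji}\osc_i(A)\qquad\text{for all sites $j$ and all operators $A$}.
\]

\begin{prop}\label{prop:LR}
The matrix $\e^{C(1+|t|^\beta)}F$ controls $\tau_t$ for every $t$. Consequently, if $A$ is supported on $I$ and $V$ on $J$, then
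\begin{equation}\label{eq:LR}
\|[\tau_tA,V]\|\le4\|A\|\|V\|\,\e^{C(1+|t|^\beta)}\sum_{i\in I,\,j\in J}F_{ij}.
\end{equation}
\end{prop}

\begin{proof}
The gap plays no role here, so by replacing $H$ with $-H$ we may take $t\ge0$.

\emph{Short times.} Let $H_j$ be the sum of the $h_J$ with $J\ni j$ and $|J|\ge2$. Each remaining term acts away from $j$ or on $j$ alone, so $[H-H_j,\cdot\,]$ commutes with $E_j$. Hence $G(t)=(1-E_j)\tau_tA$ obeys
\[
G'=\ii[H-H_j,G]+\ii(1-E_j)[H_j,\tau_tA].
\]
The first term generates a norm-preserving flow. Duhamel's formula, \eqref{eq:telescope} and \eqref{eq:decay} thus give
\[
\osc_j(\tau_tA)\le\osc_j(A)+2\int_0^t\|[H_j,\tau_sA]\|\,\dd s\le\osc_j(A)+4g\int_0^t\sum_iF_{ji}\osc_i(\tau_sA)\,\dd s.
\]
By iteration, the matrix exponential $\e^{4gtF}$ controls $\tau_t$. Since $F_{ii}=1$ and $F^2\le C_1F$, it is at most $M_0F$ for $t\le1$, where $M_0=\e^{4gC_1}$.

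\emph{Capping.} If $K$ controls $\tau_t$, then so does $\min(2,K)$. To see this, fix $j$, let $X=\{i:K_{ji}>2\}$, and split $A=(A-E_XA)+E_XA$. The number $\osc_i(E_XA)$ vanishes for $i\in X$ and is at most $\osc_i(A)$ otherwise. Therefore
\[
\osc_j(\tau_tA)\le2\|A-E_XA\|+\osc_j(\tau_tE_XA)\le\sum_{i\in X}2\osc_i(A)+\sum_{i\notin X}K_{ji}\osc_i(A).
\]

\emph{Doubling.} Suppose that $M_\ell F$ controls $\tau_t$ for all $t\le2^\ell$. Then so does $K=\min(2,M_\ell F)$, and so $K^2$ controls $\tau_{2t}=\tau_t\circ\tau_t$. By Lemma \ref{lem:square} we may take $M_{\ell+1}=C_1M_\ell^{1+\theta}$, that is,
\[
\log(C_1^{1/\theta}M_\ell)=(1+\theta)^\ell\log(C_1^{1/\theta}M_0)=C\,2^{\ell\beta}.
\]
Choosing the least $\ell\ge0$ with $2^\ell\ge t$ proves the first claim. Inequality \eqref{eq:LR} follows from \eqref{eq:telescope}, since $\osc_i(A)=0$ for $i\notin I$.
\end{proof}

\subsection{Dependency of observables on Hamiltonian parameters}

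We need a filter that removes all frequencies above the gap and decays faster than \eqref{eq:LR} grows.

\begin{lemma}\label{lem:filter}
There is a probability density $W$ on $\mathbb R$, depending only on $\beta$ and $\Delta$, such that $\int W(t)\e^{\ii Et}\dd t=0$ for $|E|\ge\Delta$, and $\int W(t)|t|\e^{C|t|^\beta}\dd t<\infty$ for every $C$.
\end{lemma}

\begin{proof}
Let $\sigma=(1+\beta)/2<1$ and $\lambda_\ell=\lambda\ell^{-1/\sigma}$, with $\lambda$ fixed by $\sum_{\ell\ge1}\lambda_\ell=\Delta/4$. Take $W$ proportional to
\[
\prod_{\ell\ge1}\left(\frac{\sin\lambda_\ell t}{\lambda_\ell t}\right)^2.
\]
All factors lie in $[0,1]$, and the first $\lfloor(\lambda|t|/\e)^\sigma\rfloor$ are at most $\e^{-2}$. As $\sigma>\beta$, the integrals converge. The product is the characteristic function of a sum of independent uniform variables, two on each interval $[-\lambda_\ell,\lambda_\ell]$. This sum lies in $[-\Delta/2,\Delta/2]$, so by Fourier inversion the transform of $W$ vanishes outside that interval.
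\end{proof}

\begin{prop}\label{prop:response}
For all $x,x'\in[-1,1]^m$,
\begin{equation}\label{eq:response}
|f(O_I,x)-f(O_I,x')|\le C\|O_I\|\,L,\qquad L=\sum_{i\in I}\sum_{j\in\Lambda}F_{ij}\sum_{J\ni j}a_J\|x_J-x_J'\|_\infty.
\end{equation}
\end{prop}

\begin{proof}
Let a dot denote the $s$-derivative along the segment $x'+s(x-x')$, $s\in[0,1]$. Because of the gap, the ground projector $P$ has constant rank and is differentiable, being a contour integral of the resolvent. Fix $s$ and put
\[
\chi(t)=\Tr(\dot\rho\,\tau_tO_I).
\]
By the mean value theorem it suffices to bound $\chi(0)$.

Differentiating $P^2=P$ shows that $\dot\rho$ has matrix elements only between the ground space and its complement. So $\chi$ is a finite combination of functions $\e^{\ii Et}$ with $|E|\ge\Delta$, and $\int W\chi=0$.

Differentiating $[\rho,H]=0$ gives $[\dot\rho,H]=[\dot H,\rho]$, and hence
\[
\chi'(t)=\ii\Tr([\dot\rho,H]\,\tau_tO_I)=\ii\Tr(\rho\,[\tau_tO_I,\dot H]).
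\]
Here $\dot H=\sum_J\dot h_J$ with $\|\dot h_J\|\le a_J\|x_J-x_J'\|_\infty$, so \eqref{eq:LR} gives $|\chi'(t)|\le4\|O_I\|L\,\e^{C(1+|t|^\beta)}$. We conclude that
\[
|\chi(0)|=\left|\int W(t)\,(\chi(0)-\chi(t))\,\dd t\right|\le4\|O_I\|L\int W(t)|t|\,\e^{C(1+|t|^\beta)}\dd t\le C\|O_I\|L.\qedhere
\]
\end{proof}

\subsection{Approximation of general $p$-body observables}

Let $\delta\ge2$, let $1/\delta_2$ be a positive integer, and define
\[
S_{I,\delta}=\{J\in\mathcal P_k(\Lambda):d(I,J)\le\delta,\ \diam(J)\le\delta\}.
\]
Obtain $x^I$ from $x$ by setting $x_J$ to zero for $J\notin S_{I,\delta}$ and rounding every other coordinate to the nearest multiple of $\delta_2$, with a fixed rule for ties. Let $X_I$ be the set of possible values of $x^I$. The features of the ML model are
\[
\phi(x)_{I,x'}=\id(x^I=x'),\qquad I\in\mathcal S,\quad x'\in X_I.
\]
Every $J\in S_{I,\delta}$ consists of at most $k$ of the $\mathcal O(\delta^D)$ sites within distance $2\delta$ of $I$. Therefore
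\begin{equation}\label{eq:Q}
Q:=\max_I|X_I|\le(3/\delta_2)^{C\delta^{kD}}.
\end{equation}

\begin{corollary}\label{cor:approx}
There is a constant $c\ge2$ such that, if $0<\epsilon\le1/\e$ and
\begin{equation}\label{eq:choice}
\delta_2\le\epsilon/c,\qquad
\delta\ge\begin{cases}c\log^2(1/\epsilon)&\textup{exp decay},\\ c\,\epsilon^{-1/(\alpha-D)}&\textup{power law},\end{cases}
\end{equation}
then the weights $w'_{I,x'}=f(O_I,x')$ satisfy
\begin{equation}\label{eq:approx}
\|w'\|_1\le r(O)Q,\qquad |f(O,x)-w'\cdot\phi(x)|\le r(O)\epsilon\quad\text{for all }x.
\end{equation}
\end{corollary}

\begin{proof}
The first bound holds because $|w'_{I,x'}|\le\|O_I\|$. For the second, note that $w'\cdot\phi(x)=\sum_If(O_I,x^I)$, and apply Proposition \ref{prop:response} with $x'=x^I$. For any $i\in I$ and $j\in J$,
\[
\|x_J-x^I_J\|_\infty\le\delta_2+\id(d(i,j)>\delta)+\id(\diam(J)>\delta).
\]
A set $J\ni j$ with $\diam(J)>\delta\ge2$ contains a site at distance at least $\delta/4$ from $j$. So \eqref{eq:decay} gives
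\begin{equation}\label{eq:mass}
\sum_{J\ni j}a_J\le g,\qquad\sum_{J\ni j,\ \diam(J)>\delta}a_J\le gT(\delta/4).
\end{equation}
Together with \eqref{eq:tail}, this yields
\[
L\le pg\big(T(0)\delta_2+T(\delta)+T(0)T(\delta/4)\big)\le C\big(\delta_2+\delta^{D-\alpha}\e^{-b\sqrt\delta/2}\big).
\]
For $c$ large enough, the bound in \eqref{eq:response} is then at most $\epsilon\|O_I\|$. Summing over $I$ finishes the proof.
\end{proof}

\subsubsection{Approximation of the energy}

As in \cite{SB}, we can also treat $O=H(x)/n$, whose terms $O_I(x)=h_I(x_I)/n$ depend on $x$. Assume for this purpose that $\|h_J\|\le a_J$ for single sites as well, so that $\sum_I\sup_x\|O_I(x)\|\le g$. Use the weights $w'_{I,x'}=f(O_I(x'),x')$. Since $I\in S_{I,\delta}$ whenever $\diam(I)\le\delta$, the additional error is, by \eqref{eq:mass}, at most
\[
\sum_I\|O_I(x)-O_I(x^I)\|\le\frac1n\sum_Ia_I\big(\delta_2+\id(\diam(I)>\delta)\big)\le g\big(\delta_2+T(\delta/4)\big).
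\]
After enlarging $c$, both \eqref{eq:approx} and Theorem \ref{thm:main} below thus hold with $g$ in place of $r(O)$.

\section{Machine learning model and sample complexity bounds}\label{sec:ml}

\subsection{Generalisation bound}

Let $(x^{(1)},y^{(1)}),\dots,(x^{(N)},y^{(N)})$ be independent samples from any distribution $\mathcal D$ under which $|y-f(O,x)|\le\epsilon_2$ almost surely. The prediction and training errors of a weight vector $w$ are
\[
R(w)=\mathbb E_{(x,y)\sim\mathcal D}|w\cdot\phi(x)-y|^2,\qquad\widehat R(w)=\frac1N\sum_{\ell=1}^N|w\cdot\phi(x^{(\ell)})-y^{(\ell)}|^2.
\]

\begin{theorem}\label{thm:main}
Make the assumptions of Section \ref{sec:setup}, and let $0<\epsilon_1\le1/\e$, $\epsilon_3>0$ and $0<\gamma<1$. Let $\delta,\delta_2$ satisfy \eqref{eq:choice} with $\epsilon=\epsilon_1/\max(1,r(O))$, and let $B\ge r(O)Q$. Suppose that
\[
\|w_*\|_1\le B,\qquad\widehat R(w_*)\le\frac{\epsilon_3}2+\min_{\|w\|_1\le B}\widehat R(w).
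\]
Then, with probability at least $1-\gamma$,
\begin{equation}\label{eq:goal}
R(w_*)\le(\epsilon_1+\epsilon_2)^2+\epsilon_3,
\end{equation}
provided that
\begin{equation}\label{eq:N}
N\ge\frac{8(B+r(O)+\epsilon_2)^4}{\epsilon_3^2}\log\frac{2(|\mathcal S|Q+1)^2}{\gamma}.
\end{equation}
In particular, let $\epsilon_2=\mathcal O(1)$ and $B=r(O)Q$, and take $\delta,\delta_2$ within constant factors of their limits in \eqref{eq:choice}. Then, with $\mathcal N$ as in \eqref{eq:calN}, it suffices to have
\begin{equation}\label{eq:Nfinal}
N=r(O)^4\epsilon_3^{-2}\,\mathcal N(\epsilon)\,\mathcal O(\log(2|\mathcal S|/\gamma)).
\end{equation}
\end{theorem}

\begin{proof}
Put $Y=r(O)+\epsilon_2$. The random vector $\psi=(\phi(x),y/Y)$ has at most $|\mathcal S|Q+1$ entries, all in $[-1,1]$. With $v=(w,-Y)$, the loss is
\[
|w\cdot\phi(x)-y|^2=\sum_{\mu,\mu'}v_\mu v_{\mu'}\psi_\mu\psi_{\mu'}.
\]
Hoeffding's inequality \cite{Hoeffding} states that an average of $N$ independent variables in $[-1,1]$ differs from its mean by more than $\eta$ with probability at most $2\e^{-N\eta^2/2}$. Apply it to every product $\psi_\mu\psi_{\mu'}$, with $\eta=\epsilon_3/(2(B+Y)^2)$. By \eqref{eq:N} and the union bound, with probability at least $1-\gamma$,
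\[
|R(w)-\widehat R(w)|\le\eta\|v\|_1^2\le\epsilon_3/2\qquad\text{whenever }\|w\|_1\le B.
\]
By \eqref{eq:approx}, the vector $w'$ is feasible and $\widehat R(w')\le(\epsilon_1+\epsilon_2)^2$. Hence
\[
R(w_*)\le\widehat R(w_*)+\epsilon_3/2\le\widehat R(w')+\epsilon_3\le(\epsilon_1+\epsilon_2)^2+\epsilon_3.
\]

It remains to deduce \eqref{eq:Nfinal}. If $2B\le\epsilon_1$, every feasible $w$ has $|w\cdot\phi(x)-y|\le B+Y\le\epsilon_1+\epsilon_2$, and \eqref{eq:goal} holds for any $N$. Otherwise $B+Y=\mathcal O(r(O)Q/\epsilon_1)$. By \eqref{eq:Q}, any fixed power of $Q/\epsilon_1$ is bounded by an expression of the form $\mathcal N(\epsilon)$, so \eqref{eq:N} reduces to \eqref{eq:Nfinal}.
\end{proof}

Under the normalisation $r(O)=\mathcal O(1)$ of \cite{SB} we have $\epsilon=\Theta(\epsilon_1)$, and this is Theorem 3.1 of that paper with a better exponent. The parameter scalings chosen there are also covered. The radius $\delta=\Theta(\epsilon^{-1/(\nu-D)})$ satisfies \eqref{eq:choice} because $D<\nu<\alpha$. The mesh $\Theta(\epsilon/\sqrt{|S_{I,\delta}|})$ is allowed because Corollary \ref{cor:approx} treats each $I$ separately. With these values, \eqref{eq:Q} and \eqref{eq:N} return the sample complexity stated in \cite{SB}. Theorem \ref{thm:informal} follows by taking $\epsilon_1$ and $\epsilon_2$ to be a quarter of the target error, and $\epsilon_3$ half of it.

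\subsection{Sharpness of the truncation and the case $\alpha\le D$}

An example saturating the analogous bound for range truncation is given in \cite{Li}. For our purposes the following one suffices. On a cube in $\mathbb Z^D$ centred at $0$, with $b=0$ and any $\alpha\ge0$, consider the Pauli Hamiltonian
\[
H(x)=-X_0-2\sum_{j\ne0}Z_j-\sum_{j\ne0}x_jF_{0j}Z_0Z_j.
\]
The operators $Z_j$ with $j\ne0$ are conserved. Flipping one of them from $+1$ to $-1$ costs $4$ in the field term and gains at most $2$ from the other terms. The two levels of qubit $0$ are at least $2$ apart. So the gap is at least $2$, and
\[
f(Z_0,x)=\frac{s}{\sqrt{1+s^2}},\qquad s=\sum_{j\ne0}x_jF_{0j}.
\]
The point $x_j=\id(d(0,j)>\delta)$ has the same features as $x=0$. As $n\to\infty$, its value of $s$ is of order $\delta^{D-\alpha}$ if $\alpha>D$, and diverges if $\alpha\le D$. Thus accuracy $\epsilon$ in \eqref{eq:approx} requires $\delta=\Omega(\epsilon^{-1/(\alpha-D)})$, and for $\alpha\le D$ no radius independent of $n$ achieves small error.

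\section{Conclusions and outlook}

We have derived the logarithmic sample complexity for gapped long-range systems from the standard short-time commutator estimate, by capping influences and doubling time. An algebraic light cone is not needed, since subexponential growth can already be integrated against the filter. The condition $\alpha>2D$ of \cite{SB} can therefore be replaced by the summability condition $\alpha>D$.

Two questions remain. The example above limits this feature map, but it does not rule out other models for non-summable interactions such as the Coulomb potential. And although the truncation radius is optimal, we have no matching lower bound on the number of samples. Can a different model avoid the exponential dependence on $1/\epsilon$?

\appendix

\section{Technical lemma}\label{app}

In \cite{SB} the decay is imposed term by term. Single-site terms have bounded derivatives. For $|J|\ge2$ and $R=\diam(J)$, both $\|h_J\|$ and $\|\nabla h_J\|$ are bounded either by $CR^{-(|J|-2)D-\alpha}$, or by a polynomial in $R$ times a decaying exponential. In either case we can choose
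\begin{equation}\label{eq:termwise}
a_{\{i\}}\le C,\qquad a_J\le CR^{-(|J|-2)D}F(R-1)\quad\text{for }|J|\ge2,
\end{equation}
with $b=0$ in the first case, and with $b=1$ and any fixed $\alpha>D$ in the second. In this appendix, $C$ depends on the constants in those hypotheses.

\begin{lemma}
Condition \eqref{eq:termwise} implies \eqref{eq:decay}, with $g$ independent of $n$.
\end{lemma}

\begin{proof}
Let $i\ne j$ and $R_\ell=2^\ell(1+d(i,j))$. There are at most $CR_\ell^{(\kappa-2)D}$ sets $J\ni i,j$ of size $\kappa$ with $R_\ell\le\diam(J)<2R_\ell$, since their other $\kappa-2$ sites lie within distance $2R_\ell$ of $i$. Each has $a_J\le CR_\ell^{-(\kappa-2)D}2^{-\ell\alpha}F_{ij}$. Summing over $\ell\ge0$ and $2\le\kappa\le k$ gives \eqref{eq:decay} for $i\ne j$. For $i=j$ we then have $\sum_{J\ni i}a_J\le a_{\{i\}}+C\sum_{z\ne i}F_{iz}\le C$, by \eqref{eq:tail}.
\end{proof}

\begin{thebibliography}{99}

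\bibitem{Huang} H.-Y. Huang, R. Kueng, G. Torlai, V. V. Albert, and J. Preskill. ``Provably efficient machine learning for quantum many-body problems''. Science \textbf{377}, eabk3333 (2022).

\bibitem{Lewis} L. Lewis, H.-Y. Huang, V. T. Tran, S. Lehner, R. Kueng, and J. Preskill. ``Improved machine learning algorithm for predicting ground state properties''. Nat. Commun. \textbf{15}, 895 (2024).

\bibitem{Onorati} E. Onorati, C. Rouzé, D. Stilck França, and J. D. Watson. ``Efficient learning of ground \& thermal states within phases of matter'' (2023). arXiv:2301.12946.

\bibitem{Wanner} M. Wanner, L. Lewis, C. Bhattacharyya, D. Dubhashi, and A. Gheorghiu. ``Predicting ground state properties: Constant sample complexity and deep learning algorithms'' (2024). arXiv:2405.18489.

\bibitem{SB} Š. Šmíd and R. Bondesan. ``Efficient learning of long-range and equivariant quantum systems'' (2023). arXiv:2312.17019. Theorem numbers refer to the version accepted in Quantum.

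\bibitem{Bachmann} S. Bachmann, S. Michalakis, B. Nachtergaele, and R. Sims. ``Automorphic equivalence within gapped phases of quantum lattice systems''. Commun. Math. Phys. \textbf{309}, 835--871 (2012).

\bibitem{Tran} M. C. Tran, A. Y. Guo, C. L. Baldwin, A. Ehrenberg, A. V. Gorshkov, and A. Lucas. ``Lieb-Robinson light cone for power-law interactions''. Phys. Rev. Lett. \textbf{127}, 160401 (2021).

\bibitem{Rubiliani} C. Rubiliani, C. Shang, and T. Kuwahara. ``Lieb-Robinson light cones in long-range bosonic systems'' (2026). arXiv:2611.00776.

\bibitem{WH} Z. Wang and K. R. A. Hazzard. ``Locality of gapped ground states in systems with power-law decaying interactions'' (2022). arXiv:2208.13057.

\bibitem{FossFeig} M. Foss-Feig, Z.-X. Gong, C. W. Clark, and A. V. Gorshkov. ``Nearly linear light cones in long-range interacting quantum systems''. Phys. Rev. Lett. \textbf{114}, 157201 (2015).

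\bibitem{TW} S. Teufel and T. Wessel. ``Lieb-Robinson bounds, automorphic equivalence and LPPL for long-range interacting fermions'' (2025). arXiv:2507.03319.

\bibitem{Else} D. V. Else, F. Machado, C. Nayak, and N. Y. Yao. ``Improved Lieb-Robinson bound for many-body Hamiltonians with power-law interactions''. Phys. Rev. A \textbf{101}, 022333 (2020).

\bibitem{Li} K. Li. ``Local observable errors from truncating interaction tails in gapped quantum lattice systems'' (2026). arXiv:2608.15576.

\bibitem{Liggett} T. M. Liggett. ``Interacting particle systems''. Springer (1985), Chapter I.

\bibitem{MZ} A. W. Majewski and B. Zegarliński. ``Quantum stochastic dynamics I: Spin systems on a lattice''. Math. Phys. Electron. J. \textbf{1} (1995).

\bibitem{Hierarchy} M. C. Tran et al. ``Hierarchy of linear light cones with long-range interactions''. Phys. Rev. X \textbf{10}, 031009 (2020).

\bibitem{HK} M. B. Hastings and T. Koma. ``Spectral gap and exponential decay of correlations''. Commun. Math. Phys. \textbf{265}, 781--804 (2006).

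\bibitem{Sun} Q. Sun. ``Wiener's lemma for infinite matrices with polynomial off-diagonal decay''. C. R. Math. \textbf{340}, 567--570 (2005).

\bibitem{HF} O. Hallatschek and D. S. Fisher. ``Acceleration of evolutionary spread by long-range dispersal''. Proc. Natl. Acad. Sci. USA \textbf{111}, E4911--E4919 (2014).

\bibitem{CD} S. Chatterjee and P. S. Dey. ``Multiple phase transitions in long-range first-passage percolation on square lattices''. Commun. Pure Appl. Math. \textbf{69}, 203--256 (2016).

\bibitem{Ingham} A. E. Ingham. ``A note on Fourier transforms''. J. London Math. Soc. \textbf{9}, 29--32 (1934).

\bibitem{Hastings} M. B. Hastings. ``Locality in quantum systems'' (2010). arXiv:1008.5137.

\bibitem{GR} E. Greenshtein and Y. Ritov. ``Persistence in high-dimensional linear predictor selection and the virtue of overparametrization''. Bernoulli \textbf{10}, 971--988 (2004).

\bibitem{Hoeffding} W. Hoeffding. ``Probability inequalities for sums of bounded random variables''. J. Amer. Statist. Assoc. \textbf{58}, 13--30 (1963).

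\end{thebibliography}

\end{document}
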